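\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,hyperref}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wt}{\mathrm{wt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Rank Identification by Accelerated Iteratively Reweighted Nuclear Norm Minimization Is Undecidable on Open Sets of Starting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extrapolated iteratively reweighted nuclear norm method for Schatten-$p$ regularized problems is known to identify the rank of its limit after finitely many iterations. We prove that neither this rank nor a bound on the number of iterations can be computed. For all rational values of the parameters and suitable fixed restart periods, we construct one strongly convex least-squares loss on which the method simulates a universal counter machine. Each input corresponds to a full-dimensional ball of starting matrices. If the machine runs forever, every run from this ball keeps full rank and converges linearly to a nondegenerate saddle point. If it halts, every run loses rank, but only after the computation ends. Hence no terminating stopping rule can certify the rank, and random initialization does not ensure that strict saddles are avoided. The computation takes place where the objective is analytic. It is carried out by the rule that assigns weights to singular values in sorted order.
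\end{abstract}

\section{Introduction}
This paper concerns the regularized matrix problem
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{X\in\mathbb R^{n\times n}}F(X):=f(X)+\lambda\sum_{i=1}^n\sigma_i(X)^p,
\end{equation}
where $0<p<1$, $\lambda>0$, the loss $f$ has an $L_f$-Lipschitz gradient, and $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the singular values. Iteratively reweighted nuclear norm (IRNN) methods linearize the penalty in the singular values, so that each iteration is one weighted singular value thresholding.

Wang, Wang and Yang \cite{WWY} introduced an extrapolated method of this type, called EIRNRI. They proved that the rank of its iterates is eventually constant and equals the rank of every cluster point. No nondegeneracy condition is needed. They suggest stopping the method once the rank has been identified and passing to a fixed-rank solver. This requires a bound on the identification time, or at least a test which recognizes that the time has come.

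We show that neither exists. For one fixed least-squares instance of \eqref{P}, predicting the identified rank from the starting point is at least as hard as the halting problem. This remains true under the promise that all starting points in a given ball lead to the same answer to the question whether the rank is full.

The cause is specific to matrices. The $i$th weight is computed from the $i$th largest singular value of the current iterate, but it is applied to the $i$th largest singular value of a different matrix. When two singular values change order, they exchange weights. If the limit has repeated singular values, such exchanges can go on forever at smaller and smaller scales. We use them to implement logic gates and counters, and to stabilize the unstable direction of a saddle point. When the simulated program halts, the stabilization stops and the smallest singular value falls to zero.

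\subsection{Related Work}
\textbf{IRNN-type algorithms.} The basic method and its convergence theory were developed in \cite{LTYL,LZ,SJC}. The closest work to ours is \cite{WWY}, whose algorithm we analyze. Repeated singular values are a known difficulty. For instance, the sequential convergence result of \cite{Zeng} assumes that the nonzero singular values of the iterates are eventually distinct; see the discussion in \cite{Shen}.

\textbf{Identification and saddle points.} Finite identification of an active manifold is classical under nondegeneracy \cite{HL,LFP}. Bounds on the identification time for convex problems appear in \cite{NSH,Diaz}, and support identification without nondegeneracy is studied in \cite{XTY}. Strict saddles are avoided from almost every starting point by gradient descent \cite{LSJR}, by damped proximal methods \cite{DD}, and by damped reweighted $\ell_1$ and $\ell_2$ methods \cite{Bai}, under the hypotheses of those papers. We show that the corresponding statement for EIRNRI is false.

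\textbf{Computation by dynamical systems.} The complexity of gradient descent for objectives given by circuits is determined in \cite{FGHS}. Impossibility results for support recovery from inexact data are given in \cite{BCH}. Here the data are exact and fixed. Several ideas in our construction come from elsewhere. Storing machine configurations in real numbers updated by piecewise affine maps follows \cite{KCG}, and running such a simulation along a trajectory that tends to zero is used in \cite{BBKT}. Driving a symmetrically coupled network by a clock appears in parametron logic \cite{Goto} and in the simulation of finite computations by Hopfield networks \cite{SO}. Stabilization by rapid oscillation is the principle of Kapitza's pendulum. Our task is to obtain an unending computation from a prescribed descent method, a quadratic loss and an open set of starting points.

\subsection{Contribution}
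Our results are the following.
\begin{itemize}
\item The rank identified by EIRNRI is undecidable, and the identification time has no computable bound. Both statements hold in a fixed dimension for a fixed strongly convex least-squares loss.
\item These statements hold uniformly on balls of starting points in the full matrix space. They do not depend on how ties in the SVD are broken, and they also cover the method without smoothing.
\item A nondegenerate saddle point attracts an open set of starting points at a linear rate.
\end{itemize}

\subsection{Notation and Preliminaries}
The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\circ$ the entrywise product. For a vector $v$, let $\Delta_i(v)$ be the difference between its $i$th and $(i+1)$th largest entries. Constants written as $C$ or implied by $O(\cdot)$ are absolute. We write $a\asymp b$ if $C^{-1}b\le a\le Cb$.

A \emph{two-counter program} acts on two nonnegative integers. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts.

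\begin{theorem}[Minsky {\cite[Chapter 14]{Minsky}}]\label{minsky}
There is a two-counter program $\mathcal M$ for which the set of $m\in\mathbb N$ such that $\mathcal M$ halts from the counter values $(m,0)$ is undecidable.
\end{theorem}

We fix such a program throughout.

\section{The Extrapolated Reweighted Algorithm and the Main Result}
Let $\beta>L_f$, $\tau=\lambda/(2\beta)$ and $X^{-1}=X^0$. One iteration of EIRNRI \cite[Algorithm 1]{WWY} is
\begin{equation}\label{alg}
\begin{gathered}
Y^k=X^k+\alpha_k(X^k-X^{k-1}),\qquad W^k=\frac{X^k+Y^k}{2}-\frac{\nabla f(Y^k)}{2\beta},\\
w_i^k=p\big(\sigma_i(X^k)+\epsilon_i^k\big)^{p-1},\qquad
X^{k+1}=U\diag\big([\sigma_i(W^k)-\tau w_i^k]_+\big)V^\top,
\end{gathered}
\end{equation}
where $W^k=U\diag(\sigma(W^k))V^\top$ is any SVD. For convex $f$, the method allows any $\alpha_k\in[0,\bar\alpha]$ with $\bar\alpha<1$. We use constant extrapolation with the usual fixed restart:
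\begin{equation}\label{restart}
\alpha_k=0\ \text{ if $T$ divides $k$},\qquad \alpha_k=\alpha\ \text{ otherwise}\qquad(k\in\mathbb Z).
\end{equation}

\begin{assumption}\label{eps}
We have $0\le\bm\epsilon^{k+1}\le\bm\epsilon^k$, and $\bm\epsilon^{k+1}=\mu\bm\epsilon^k$ whenever $X^k$ and $X^{k+1}$ are invertible. Moreover, $w_1^k\le\dots\le w_n^k$.
\end{assumption}

The adaptive rule \cite[Algorithm 2]{WWY} has these properties. So does $\bm\epsilon^k\equiv0$, with the conventions $0^{p-1}=\infty$ and $\infty\cdot0=0$.

\begin{lemma}\label{descent}
Let $f\ge0$ be convex, and let Assumption \ref{eps} hold. Then $X^k$ and $W^k$ are bounded, uniformly in $k$ and in $(X^0,\bm\epsilon^0)$ from a bounded set.
\end{lemma}
\begin{proof}
We follow the descent argument of \cite[Section 3]{WWY}. Since the weights ascend, $X^{k+1}$ minimizes
\[
\langle\nabla f(Y^k),X\rangle+\tfrac\beta2\|X-Y^k\|^2+\tfrac\beta2\|X-X^k\|^2+\lambda\textstyle\sum_iw_i^k\sigma_i(X);
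\]
see \cite{LZ,WWY}. Put $F_k=f(X^k)+\lambda\sum_i(\sigma_i(X^k)+\epsilon_i^k)^p$. Compare $X^{k+1}$ with $X^k$, and use the smoothness and convexity of $f$ and the concavity of the penalty. This gives
\[
F_{k+1}+\tfrac\beta2\|X^{k+1}-X^k\|^2\le F_k+\tfrac\beta2\alpha_k^2\|X^k-X^{k-1}\|^2 .
\]
Hence $\lambda\sum_i\sigma_i(X^k)^p\le F_0$.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{main}
Let $p,\alpha,\mu\in(0,1)$ and $\lambda,\beta>0$ be rational, and let $T$ be a sufficiently large multiple of $6$. There exist positive integers $n$ and $\bar\sigma$, a strongly convex least-squares loss $f$ on $\mathbb R^{n\times n}$ with real algebraic coefficients and $\beta=1.1L_f$, and a computable sequence of balls $\mathcal B_m\subset\mathbb R^{n\times n}$ with rational centers and rational radii $R_m=R_016^{-m}>0$, with the following properties.

The matrix $\bar X=\bar\sigma I$ is a critical point of $F$, and $\nabla^2F(\bar X)$ is nonsingular with exactly one negative eigenvalue. Consider any run of \eqref{alg}--\eqref{restart} that satisfies Assumption \ref{eps}, $X^0\in\mathcal B_m$ and $\max_i\epsilon_i^0\le R_m$.
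\begin{itemize}
\item[(i)] If $\mathcal M$ does not halt on $m$, then $\Rank(X^k)=n$ for all $k$, and $X^k\to\bar X$ R-linearly.
\item[(ii)] If $\mathcal M$ halts on $m$ after $H$ steps, then $\Rank(X^k)=n$ for $k\le H$, and $\Rank(X^k)<n$ for all sufficiently large $k$.
\end{itemize}
\end{theorem}

The \emph{identification time} of a run is the first index from which its rank is constant.

\begin{corollary}\label{cor}
For the problem in Theorem \ref{main}, the following hold.
\begin{itemize}
\item[(i)] No algorithm computes the identified rank from rational $(X^0,\bm\epsilon^0)$. No algorithm computes a point within distance $\bar\sigma/3$ of a cluster point.
\item[(ii)] No computable function of $(X^0,\bm\epsilon^0)$ bounds the identification time. In particular, every computable stopping rule that always terminates sometimes stops before the rank has been identified.
\item[(iii)] If $\bm\epsilon^0$ is small enough and $X^0$ is a standard Gaussian matrix, then the iterates converge to a strict saddle point with positive probability.
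\end{itemize}
\end{corollary}
\begin{proof}
(i) Start at the center of $\mathcal B_m$ with $\epsilon_i^0=R_m$. Singular matrices are at distance at least $\bar\sigma$ from $\bar X$, so either algorithm would decide whether $\mathcal M$ halts on $m$.

(ii) In the halting case the identification time exceeds $H$. A computable bound would therefore tell us how long to simulate $\mathcal M$. A terminating rule that never stops early would give such a bound.

(iii) Take an input $m$ on which $\mathcal M$ does not halt. The ball $\mathcal B_m$ has positive Gaussian measure.
\end{proof}

\subsection{The Iteration near a Repeated Singular Value}
Dividing $X$ and $\bm\epsilon$ by $\bar\sigma$ replaces $f$ by $\bar\sigma^{-2}f(\bar\sigma\,\cdot)$ and $\lambda$ by $\lambda\bar\sigma^{p-2}$. We take a large integer $\bar\sigma$ and work in these units. Then $\bar X=I$, and
\[
c:=\tau p(1-p)
\]
is an algebraic number that is as small as we need. In particular, $c\le0.01$, $\tau p\le0.01$ and $\mu\le1-c/4$.

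Let $N$ be a symmetric $n\times n$ matrix with spectrum in $(1/22,1/2)$. Let the operator $\mathcal N$ apply $N$ to the diagonal of a matrix and multiply its off-diagonal entries by $1/22$. Put
\begin{equation}\label{loss}
\mathcal H=\beta(\mathrm{Id}-2\mathcal N),\qquad
f(X)=\tfrac12\big\|\mathcal H^{1/2}(X-I)-\lambda p\,\mathcal H^{-1/2}I\big\|^2 .
\end{equation}
This loss is strongly convex, and $L_f=\beta/1.1$. For any sequence, write $\hat h^k=h^k+\alpha_k(h^k-h^{k-1})$. If $X^k=I+\diag(u^k)+E^k$, where $E^k$ has zero diagonal, then
\begin{equation}\label{W}
W^k=(1+\tau p)I+\diag\big(\tfrac12u^k+N\hat u^k\big)+\tfrac12E^k+\tfrac1{22}\hat E^k .
\end{equation}
For diagonal iterates near $I$ and $\bm\epsilon=0$, the algorithm becomes
\begin{equation}\label{diag}
u^{k+1}=\tfrac12u^k+N\hat u^k+c\,\psi(\Pi_ku^k),\qquad \psi(h)=\frac{1-(1+h)^{p-1}}{1-p}.
\end{equation}
Here $\psi$ acts entrywise, and $\Pi_k$ rearranges $u^k$ into the order of $\frac12u^k+N\hat u^k$. Note that $\psi(h)\le h$ and $\psi(h)=h-\frac{2-p}2h^2+O(|h|^3)$. The next lemma will control the off-diagonal part.

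\begin{lemma}\label{svt}
Let $z\in[1/4,2]^n$ have distinct entries, and put $\Delta=\min_i\Delta_i(z)$. Let $0\le\omega_1\le\dots\le\omega_n\le1/8$ satisfy $\omega_{i+1}-\omega_i\le R\Delta_i(z)$. Let $\mathcal S$ threshold the $i$th singular value by $\omega_i$. If $E$ has zero diagonal and $\|E\|\le\Delta/16$, then
\[
\|\mathcal S(\diag(z)+E)-\mathcal S(\diag(z))\|\le(1+R)\big(1+C_n\|E\|/\Delta\big)\|E\|,
\]
where $C_n$ depends only on $n$.
\end{lemma}
\begin{proof}
We may assume that $z$ is decreasing. Let $Q_i(W)$ be the sum of the outer products of the first $i$ pairs of singular vectors. On the segment under consideration no singular value is truncated, so
\[
\mathcal S(W)=W-\omega_nQ_n(W)+\textstyle\sum_{i<n}(\omega_{i+1}-\omega_i)Q_i(W).
\]
The matrix $Q_i(W)$ is twice a block of a spectral projector of $\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. By the resolvent formula, its second derivative is bounded by $C_n\Delta_i(z)^{-2}$ for $i<n$, and by $C_n$ for $i=n$. Thus the second derivative of $\mathcal S$ is bounded by $C_n(1+R)/\Delta$, after enlarging $C_n$.

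By first-order perturbation theory, the derivative of $\mathcal S$ at $\diag(z)$ multiplies the symmetric and skew-symmetric parts of the $(i,j)$ entry by
\[
1+\frac{\omega_j-\omega_i}{z_i-z_j}\in[1,1+R]\qquad\text{and}\qquad1-\frac{\omega_i+\omega_j}{z_i+z_j}\in[0,1],
\]
respectively. Taylor's formula completes the proof.
\end{proof}

\subsection{Scalar Responses}
Write $T=3S$, so that $S$ is even. The computation will have amplitude $\delta\rho^k$ at time $k$, where $\rho$ is algebraic and
\begin{equation}\label{rho}
1-c/8\le\rho\le\bar\rho:=1-c/16 .
\end{equation}
After division by $\rho^k$, extrapolation becomes $\tilde h^k=(1+\alpha_k)h^k-\alpha_kh^{k-1}/\rho$. We choose $c$ first and then take $S$ large. The notation $o(1)$ refers to $S\to\infty$ and is uniform in $\rho$, in time and in the input.

For $\nu\in[0.42,0.5]$ and $|c_k|\le c$, consider
\begin{equation}\label{scalar}
\rho h^{k+1}=(\tfrac12+c_k)h^k+\nu\tilde h^k+\kappa^k .
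\end{equation}
In the absence of forcing, the ratios $r_k=\rho h^{k+1}/h^k$ satisfy
\begin{equation}\label{ratio}
r_k=\tfrac12+c_k+\nu(1+\alpha_k-\alpha_k/r_{k-1}).
\end{equation}
For $r_{k-1}\in[0.8,\infty]$, the factor multiplying $\nu$ lies in $[0.75,2]$. So this map takes values in $[0.8,1.6]$. It is nondecreasing in $r_{k-1}$, $c_k$ and $\nu$, and it is $0.8$-Lipschitz in $r_{k-1}$.

Let $z_\nu$ be its fixed point when $c_k=c$ and $\alpha_k=\alpha$. Then $z_\nu$ is continuous and increasing, $z_{1/2-c}=1$, and $z_{0.45}\le0.96$. By the Lipschitz bound, a restart or a change of $c_k$ disturbs the subsequent ratios by a geometrically decaying sequence. Hence, if $c_k=c$ except at two steps per period, the unforced solutions with these ratios satisfy
\begin{equation}\label{growth}
h^k/h^j=(z_\nu/\rho)^{k-j}\exp\big(O(1+(k-j)/T)\big).
\end{equation}

For $c_k\equiv c$ and $k>j$, let $\Gamma_\nu(k,j)$ be the response $h^k$ to the single impulse $\kappa^j=1$. Let $K_\nu(k,j)=\frac12h^k+\nu\tilde h^k=(r_k-c)\Gamma_\nu(k,j)$. Put
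\[
\nu_0=0.42,\quad\nu_1=0.45,\quad\Gamma=\Gamma_{\nu_1},\quad K=K_{\nu_1}-K_{\nu_0},\quad\eta=(z_{\nu_1}/\rho)^S .
\]
Thus $0.8^S\le\eta\le0.97^S$.

\begin{lemma}\label{resp}
For large $S$, the following statements hold.
\begin{itemize}
\item[(i)] $0<\Gamma_\nu\le\Gamma$ for $\nu\in[\nu_0,\nu_1]$, and $K\asymp K_{\nu_1}\asymp\Gamma$. Changing $k$ or $j$ by one changes $\Gamma(k,j)$ by a bounded factor, as long as $k>j$.
\item[(ii)] $\Gamma(k,j)\asymp\eta^{(k-j)/S}$ for $k-j\le T$. Also, $\sum_{j<k}\Gamma(k,j)=O(1)$ and $\sum_{j\le k-2S+2}\Gamma(k,j)=O(\eta^2)$.
\item[(iii)] If $c_k\equiv0$ and $\frac12+\nu<\rho$, then solutions of \eqref{scalar} satisfy
$|h^k|\le|h^0|+\max_{j<k}|\kappa^j|/(\rho-\frac12-\nu)$.
\item[(iv)] There is an algebraic $\nu_*\in(\nu_1,\frac12-c)$ with the following property. Take $\nu=\nu_*$, $h^0=1$ and no forcing. Then $h^T=\vartheta$ if $c_k\equiv c$, and $h^T=1/\vartheta$ if $c_{S+1}$ and $c_{S+2}$ are changed to $-c$. Here $1+c/2\le\vartheta\le1+O(c)$. In both cases, $h^k$ and $\frac12h^k+\nu_*\tilde h^k$ are $1+O(c)$ during the period, and impulse responses within the period are $\asymp1$.
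\end{itemize}
\end{lemma}
\begin{proof}
(i) The ratios for $\nu_1$ exceed those for $\nu_0$ by at least $0.75(\nu_1-\nu_0)$, so $K_{\nu_0}/K_{\nu_1}$ is bounded away from $1$. The remaining claims follow from the monotonicity and the Lipschitz bound in \eqref{ratio}.

(ii) This follows from \eqref{growth}.

(iii) All impulse responses are positive, and $h^{-1}$ is irrelevant because $\alpha_0=0$. The constant sequence $1$ solves \eqref{scalar} with forcing at least $\rho-\frac12-\nu$. Compare $h$ with a multiple of this sequence.

(iv) The two values of $h^T$ are polynomials in $\nu$ with algebraic coefficients. By \eqref{growth}, their product is below $1$ at $\nu_1$ and above $1$ at $\frac12-c$. Choose $\nu_*$ where it equals $1$.

Then $z_{\nu_*}=\rho e^{O(1/T)}=1-O(c)$. A restart therefore disturbs the ratio by only $O(c)$, as does a change of $c_k$. Thus $h^k=(z_{\nu_*}/\rho)^k(1+O(c))$ in both cases. The choice of $\nu_*$ now forces $(z_{\nu_*}/\rho)^T=1+O(c)$, which gives the stated estimates. Finally, the change of $c_k$ increases no ratio and reduces $r_{S+1}\le1.6$ by $2c$. Hence $\vartheta^{-2}\le1-c$.
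\end{proof}

\section{Simulation Analysis}\label{sim}
In this section we linearize $\psi$ in \eqref{diag} and assume that an arbitrary $T$-periodic input is available. Section \ref{conv} produces this input inside the algorithm.

\subsection{A Counter Automaton}
Fix an odd integer $J\in[2/c,2/c+2]$. Lemma \ref{resp}(iv) gives $2\le\vartheta^J\le C$. We use finite automata with two integer counters. At every step, each counter executes one of the following instructions and produces a flag.
\begin{center}
\begin{tabular}{lcc}
instruction & new value of the counter $\mathsf n$ & flag\\\hline
$+$ & $\mathsf n+1$ & $1$\\
$-$ & $\mathsf n-1$ & $0$\\
$?$, when $\mathsf n\ge1$ & $\mathsf n-1$ & $0$\\
$?$, when $\mathsf n=0$ & $-J$ & $1$
\end{tabular}
\end{center}
The state $q$ determines the two instructions. The next state is a function $\mathrm{next}(q,\varphi)$ of $q$ and the flags $\varphi\in\{0,1\}^2$.

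Such an automaton can simulate $\mathcal M$. Store twice the value of each counter of $\mathcal M$. To increment, execute $+$ twice. To branch, execute $?$, followed by one $-$ if the flag is $0$ and by $J$ instructions $+$ if it is $1$. All these sequences have even length, and the other counter meanwhile alternates $+$ and $-$. The halting state $q_h$ executes $+$ on both counters and returns to itself.

We fix this automaton and start it in its initial state $q_0$ with values $(2m,0)$. Its counters never fall below $-J$, and $?$ is never applied to a negative value. The automaton does not depend on $S$.

\subsection{A Symmetric Network}
A \emph{pair} consists of two coordinates. Its \emph{direction} is the unit vector with entries $\pm1/\sqrt2$ on them, and its \emph{component} of a vector is the inner product with this direction. We use the following \emph{units}, on disjoint coordinates. Each unit $\ell$ has a unit vector $\bm a_\ell$.
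\begin{itemize}
\item A \emph{logic unit} is one pair, and $\bm a_\ell$ is its direction. The first layer has a unit $\mathsf A_q$ for each state. The second has units $\mathsf B_q$ and two flag units $\mathsf F_1,\mathsf F_2$. The third has a unit $\mathsf C_{q,\varphi}$ for each state and each pair of flags.
\item A \emph{register} $\mathsf R_r$, $r=1,2$, consists of two pairs with directions $\bm a'_r,\bm a''_r$. We put $\bm a_{\mathsf R_r}=(\bm a_r'+\bm a_r'')/\sqrt2$. The counter is stored along $\bm d_r=(\bm a_r''-\bm a_r')/\sqrt2$.
\item The \emph{guard} $\mathsf G$ is a single coordinate $s$, with coordinate vector $\bm a_{\mathsf G}$.
\end{itemize}
We add one auxiliary coordinate for each unit, and a last coordinate $x$ with coordinate vector $\bm a_x$. Let $n'$ be the total number of coordinates.

Define symmetric weights between units by
\begin{gather*}
\wt(\mathsf A_q,\mathsf B_q)=\wt(\mathsf R_r,\mathsf F_r)=\wt(\mathsf B_q,\mathsf C_{q,\varphi})=\wt(\mathsf C_{q,\varphi},\mathsf A_{\mathrm{next}(q,\varphi)})=1,\\
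\wt(\mathsf F_r,\mathsf C_{q,\varphi})=2\varphi_r-1,\qquad\wt(\mathsf A_{q_h},\mathsf G)=-1 .
\end{gather*}
Let $\wt(\mathsf A_q,\mathsf R_r)$ be $1$, $-1$ or $0$ according as $q$ applies $+$, $-$ or $?$ to counter $r$. All other weights are zero.

Let $1/\varpi$ be four times the number of units. Then $P_0=\frac12I+\varpi\,\wt$ has spectrum in $[\frac14,\frac34]$. On the span of the $\bm a_\ell$ and the auxiliary coordinates, put
\[
P=\begin{pmatrix}P_0&(P_0-P_0^2)^{1/2}\\(P_0-P_0^2)^{1/2}&I-P_0\end{pmatrix},
\]
and extend $P$ by zero. This is an orthogonal projector. With $\mathcal V=\{\bm d_1,\bm d_2,\bm a_x\}^\perp$ and $\nu_\dagger=(1-c)/2$, define the symmetric matrix $N'$ by
\[
N'=\nu_0I+(\nu_1-\nu_0)P\ \text{ on }\mathcal V,\qquad N'\bm d_r=\nu_*\bm d_r,\qquad N'\bm a_x=\nu_\dagger\bm a_x .
\]
On $\mathcal V$ every function of $N'$ is a combination of $I$ and $P$. Consequently, distinct units with weight zero have no linear influence on each other at any time lag.

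\subsection{The Periodic Input}
We prescribe a $T$-periodic sequence $\bar y^k\in\mathcal V$. Let $\bar v^k$ be the periodic solution of $\rho\bar v^{k+1}=\bar y^k+c\bar v^k$. The input is
\begin{equation}\label{input}
\bm b^k=\bar y^k-\tfrac12\bar v^k-N'\tilde{\bar v}^k\in\mathcal V .
\end{equation}
In $\bar y^k$, the means of the pairs and the auxiliary coordinates take the distinct constant values $10,20,30,\dots$. This keeps them apart. The remaining components are as follows.

\textbf{Logic units.} The three layers \emph{open} at the times congruent to $S$, $2S$ and $0$ modulo $T$, respectively. The component of $\bar y^k$ on a logic unit is $1$, except at its opening times. At such a time $k$, put
\[
\Lambda_k=\frac{2c\varpi}{\rho-c}\Big(K(k,k-S)-\frac c\rho K(k,k-S+1)\Big)\asymp c\varpi\eta .
\]
The component is then $\Lambda_k/2$ for $\mathsf A_q$ and $\mathsf B_q$, and $(\varphi_1+\varphi_2+\frac12)\Lambda_k$ for $\mathsf C_{q,\varphi}$. For $\mathsf F_r$ it is $c^2A\varpi\eta$, where
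\[
A=\sqrt c\,\varpi .
\]
Note that $cA$, $c\varpi$ and $A$ increase by successive factors $c^{-1/2}$.

\textbf{Registers.} Both pairs of a register open at the times congruent to $S+1$. Their components of $\bar y^k$ equal $A$ at all other times. Let $m_1,m_2=1+O(c)$ be the values of $h^k$ and $\frac12h^k+\nu_*\tilde h^k$ at $k=S+1$ in Lemma \ref{resp}(iv). At the opening time, both components equal $\theta=m_2D_*/\sqrt{2\vartheta}$. The number $D_*$ will represent the counter value zero, and we choose it as follows. For $D\in\mathbb R$, put
\begin{equation}\label{reset}
\begin{gathered}
v'_1=\frac A{\rho-c}-\frac{m_1D}{\sqrt2},\qquad\rho v'_2=\theta-\frac{m_2D}{\sqrt2}-cv'_1,\\
\Psi(D)=\vartheta D+\sqrt2\,c\big(\Gamma_{\nu_*}(T,S+1)v'_1+\Gamma_{\nu_*}(T,S+2)v'_2\big).
\end{gathered}
\end{equation}
This map will describe a successful zero test. By Lemma \ref{resp}(iv), $\Psi(D)=m'D+m''D_*+m'''$, where $m'=1+O(c)$, $m''=O(c)$ and $m'''\asymp cA$ do not depend on $D_*$. Set $D_*=m'''/(\vartheta^J-m'-m'')\asymp cA$. Then
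\begin{equation}\label{contract}
\Psi\big(D_*(1+\varrho)\big)=\vartheta^JD_*(1+\varrho'),\qquad|\varrho'|\le0.6|\varrho| .
\end{equation}

\textbf{Guard.} Put $x_\circ^k=\eta^4(-1+2c(-1)^k)$, and define $\bar s^k$ by
\begin{equation}\label{guard}
\rho x_\circ^{k+1}=\tfrac12x_\circ^k+\nu_\dagger\tilde x_\circ^k+c\bar s^k .
\end{equation}
The constant part of $x_\circ$ contributes a number in $[-\frac12,-\frac38]$ to $\bar s^k/\eta^4$. The alternating part contributes $2(-1)^{k+1}(\rho+\frac12+\nu_\dagger(1+\alpha_k+\alpha_k/\rho))$. Hence
\begin{equation}\label{sbar}
3\eta^4\le(-1)^{k+1}\bar s^k\le7\eta^4 .
\end{equation}
The guard coordinate of $\bar y^k$ is $\rho\bar s^{k+1}-c\bar s^k$, so that of $\bar v^k$ is $\bar s^k$.

\textbf{Initial vector.} Since $P_0\succeq\frac14I$, there is a vector $\bm w$ in the range of $P$ with $\|\bm w\|\le2$ such that $\langle\bm w,\bm a_\ell\rangle$ is $1$ for $\ell=\mathsf A_{q_0}$ and $0$ for all other units. Put $B=\Lambda_S/(\rho K_{\nu_1}(S,-1))=O(c\varpi)$ and
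\[
v_m=\bar v^0-B\bm w+D_*\vartheta^{-2m}\bm d_1+D_*\bm d_2+x_\circ^0\bm a_x .
\]

\subsection{Correctness under Perturbations}
\begin{definition}\label{adm}
A sequence $v^k\in\mathbb R^{n'}$ is \emph{$\zeta$-admissible for $m$} if $\|v^0-v_m\|\le\zeta4^{-m}$ and
\begin{equation}\label{model}
y^k=\tfrac12v^k+N'\tilde v^k+\bm b^k+\bm e_1^k,\qquad\rho v^{k+1}=y^k+c\Pi_kv^k+\bm e_2^k .
\end{equation}
Here $\Pi_k$ rearranges $v^k$ into the order of $y^k$, and
\[
\bm e_1^k\in\mathcal V,\qquad\|\bm e_1^k\|\le\zeta,\qquad\|\bm e_2^k\|\le\zeta4^{-m}\bar\rho^{\,k}.
\]
When the last coordinate $x^k$ of $v^k$ is below $-1$, any nonpositive multiple of $\bm a_x$ may be added to $\bm e_2^k$.
\end{definition}

\begin{proposition}\label{simulation}
For large $S$ there is $\zeta>0$, independent of $m$, such that every $\zeta$-admissible sequence has the following properties.
\begin{itemize}
\item[(i)] All coordinates other than $x$ are bounded uniformly in $k$ and $m$. Moreover, $x^k<0$ and $\Delta_i(y^k)\ge\zeta$ for all $i$.
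\item[(ii)] $\Delta_i(v^k)\le C\Delta_i(y^k)$ for all $i$, except at opening times. When a logic layer opens, $C$ is replaced by $C'/\eta$. When the registers open, it is replaced by $C'$. The constant $C'$ does not depend on $S$.
\item[(iii)] If $\mathcal M$ does not halt on $m$, then $|x^k|\le1$ for all $k$. If it halts after $H$ steps, there is $k_0>H$ such that $|x^k|\le1$ for $k\le k_0$. For $k\ge k_0$, the last coordinate is the smallest in both $v^k$ and $y^k$, and $\rho x^{k+1}\le(1+c/8)x^k$.
\end{itemize}
The assertions about $v^k$ and $y^k$ use only the bounds on $\bm e_1^j$ for $j\le k$ and on $\bm e_2^j$ for $j<k$.
\end{proposition}

\begin{proof}
We choose $\zeta$ after $S$, so small that all terms of order $\zeta$ or $T\zeta$ below are $o(\eta^4)$.

Call $\kappa^k=c(\Pi_k-I)v^k$ the \emph{kick} at step $k$. Swapping a pair with direction $\bm a$ contributes $-2c\langle\bm a,v^k\rangle\bm a$. Swapping $s$ and $x$ contributes $c(x^k-s^k)(\bm a_{\mathsf G}-\bm a_x)$. Write $\kappa_\ell^k=\langle\bm a_\ell,\kappa^k\rangle$ and $\xi_\ell^k=\langle\bm a_\ell,y^k-\bar y^k\rangle$.

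On each eigenspace of $N'$, the difference $v^k-\bar v^k$ solves \eqref{scalar} with $c_k=c$, forced by the kicks and the errors. As long as only the swaps just described have occurred, this gives
\begin{equation}\label{conv-sum}
\begin{split}
\xi_\ell^k={}&\sum_{j<k}\Big[\big(K_{\nu_0}+\tfrac12K\big)(k,j)\,\kappa_\ell^j+\varpi K(k,j)\sum_{\ell'}\wt(\ell,\ell')\kappa_{\ell'}^j\Big]\\
&-B\rho K_{\nu_1}(k,-1)\,\mathbf 1_{\ell=\mathsf A_{q_0}}+O(\zeta).
\end{split}
\end{equation}
The same formula holds for $v^k-\bar v^k$, with each $K_\nu$ replaced by $\Gamma_\nu$.

A pair \emph{fires} at an opening time $j$ if its component of $y^j$ is negative. We prove the following claims together by induction on time.
\begin{itemize}
\item[(a)] A pair that fires at time $j$ is swapped at steps $j$ and $j+1$. The only other changes of order are swaps of $s$ and $x$.
\item[(b)] Let $q$ and $\varphi$ be the state and flags at step $i\ge0$ of the automaton. Among the logic units, exactly $\mathsf A_q$ fires at time $iT+S$, exactly $\mathsf B_q$ and the $\mathsf F_r$ with $\varphi_r=1$ fire at $iT+2S$, and exactly $\mathsf C_{q,\varphi}$ fires at $(i+1)T$. None fires at time $0$. A logic unit that fires at time $j$ has kicks
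\begin{equation}\label{kick}
\kappa_\ell^j=-\frac{2c}{\rho-c}+o(1),\qquad\kappa_\ell^{j+1}=\frac{2c^2}{\rho(\rho-c)}+o(1).
\end{equation}
\item[(c)] Each kick on a register pair has size at most $4cA$. If counter $r$ has value $\mathsf n$ before step $i$, then $D^k=\langle\bm d_r,v^k\rangle$ satisfies
\[
D^{iT}=D_*\vartheta^{-\mathsf n}(1+\varrho_i),\qquad|\varrho_i|\le c/20 .
\]
\item[(d)] $|\kappa_{\mathsf G}^k|\le9c\eta^4$.
\end{itemize}

\emph{Step 1: no unintended swaps.} At each step at most three logic units, four register pairs and the guard receive kicks. So the kick has norm $O(c)$. By Lemma \ref{resp}(ii), the projections of $v^k-\bar v^k$ and $y^k-\bar y^k$ onto $\mathcal V$ are $O(c)$. Along $\bm a_{\mathsf R_r}$, formula \eqref{conv-sum} improves this to $O(c\varpi+cA)=O(\sqrt c\,A)$. Along $\bm d_r$ they are $O(cA)$, by (c), $\mathsf n\ge-J$ and Lemma \ref{resp}(iv).

It follows that the pairs, the auxiliary coordinates and the group $\{s,x\}$ stay apart. Here we use that the last coordinates of $v^k$ and $y^k$ are negative, which is part of Step 4. Outside its opening times, the component of $y^k$ is at least $1/2$ on a logic pair and at least $A/2$ on a register pair. The corresponding components of $v^k$ are at most $2$ and $2A$ in absolute value.

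For every pair direction $\bm a$, we have
\[
\rho\langle\bm a,v^{k+1}\rangle=\langle\bm a,y^k\rangle+c\,|\langle\bm a,v^k\rangle|\operatorname{sign}\langle\bm a,y^k\rangle+O(\zeta).
\]
Thus $v^{k+1}$ inherits the order of $y^k$, given the margins at opening times obtained in Steps 2 and 3. This proves (a) and the first part of (c).

\emph{Step 2: logic units.} Let $\ell$ open at time $k$. In \eqref{conv-sum}, the kicks of $\ell$ and those of the following layer are at least $2S-1$ steps old, so they contribute $O(\eta^2)$. For $\ell=\mathsf A_q$, the same is true of the register kicks, and the guard contributes $O(\eta^4)$.

By \eqref{kick}, a unit $\ell'$ of the preceding layer that fired at time $k-S$ contributes $-\wt(\ell,\ell')\Lambda_k(1+o(1))$. At time $S$, the initial term contributes $-\Lambda_S$ to $\mathsf A_{q_0}$. At later openings it is $O(\eta^2)$.

Hence $\mathsf A_q$ and $\mathsf B_q$ fire exactly when a predecessor of weight $1$ has fired, apart from the initial firing of $\mathsf A_{q_0}$. The total weight received by $\mathsf C_{q,\varphi}$ is $1+\varphi_1+\varphi_2$ if both the state and the flags match, and at most $\varphi_1+\varphi_2$ otherwise. So this unit fires exactly when they match.

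If a pair of $\mathsf R_r$ fires at time $j$, its component of $v^j$ is $A(1+O(\sqrt c))$, and its component of $v^{j+1}$ is $O(\sqrt c\,A)$. By Lemma \ref{resp}(i)--(ii), it contributes at most $-cA\varpi\eta/C$ to $\xi_{\mathsf F_r}$ at the next opening of $\mathsf F_r$. If neither pair fires, then $\xi_{\mathsf F_r}=O(\eta^2)$ at that time. Since the threshold is $c^2A\varpi\eta$, the flag unit fires exactly when a pair of its register does.

In all cases the component of $y^k$ has absolute value between $\eta/C'$ and $O(\eta)$. The component of $v^k$ is $1/(\rho-c)+o(1)$. These estimates give \eqref{kick}. Claim (b) follows once Step 3 shows that the registers fire correctly.

\emph{Step 3: registers.} Let $j=iT+S+1$, and write $\mathsf R=\mathsf R_r$. The components of $y^j$ on the pairs with directions $\bm a'_r$ and $\bm a''_r$ are
\[
\theta+\frac{\xi_{\mathsf R}^j-m_2D^{iT}}{\sqrt2}+o(1)\qquad\text{and}\qquad\theta+\frac{\xi_{\mathsf R}^j+m_2D^{iT}}{\sqrt2}+o(1).
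\]
Here $\xi_{\mathsf R}^j=\varpi K(j,j-1)\wt(\mathsf A_q,\mathsf R)\kappa_{\mathsf A_q}^{j-1}+o(1)$. If the weight is nonzero, this term has size $\asymp c\varpi$ and dominates $\theta$ and $D^{iT}$, which are $O(cA)$. We distinguish the instructions.
\begin{itemize}
\item For $+$, both pairs fire. The kick along $\bm d_r$ is exactly $-2cD^k$ at $k=j$ and $k=j+1$. By Lemma \ref{resp}(iv), the multiplier over the period is $1/\vartheta$.
\item For $-$, neither pair fires, and the multiplier is $\vartheta$.
\item For $?$, the second pair does not fire. The component on the first is $m_2(D_*\vartheta^{-1/2}-D^{iT})/\sqrt2+o(1)$. Since $\vartheta^{1/2}\ge1+c/5$, claim (c) shows that it is positive for $\mathsf n\ge1$ and negative for $\mathsf n=0$. For $\mathsf n\ge1$, the multiplier is $\vartheta$. For $\mathsf n=0$, the components of $v^j$ and $v^{j+1}$ on the first pair are $v_1'+o(1)$ and $v_2'+o(1)$, as in \eqref{reset} with $D=D^{iT}$. Hence $D^{(i+1)T}=\Psi(D^{iT})+o(1)$.
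\end{itemize}
In every case both components of $y^j$ have absolute value at least $1/C'$.

It remains to bound $\varrho_i$ over infinitely many periods. After a successful zero test, \eqref{contract} gives $|\varrho_{i+1}|\le0.6|\varrho_i|+o(1)$. In every other period, the only error in the equation for $D$ comes from $\bm e_2$, because $\bm b^k,\bm e_1^k\in\mathcal V$. Its total effect is $O(T\zeta4^{-m}\bar\rho^{\,iT})$. The new counter value is at most $2m+i+1$. Also, $\vartheta\le2$, and $\vartheta\bar\rho^{\,T}\le1/2$ for large $S$. Therefore
\[
|\varrho_{i+1}|\le|\varrho_i|+O(T\zeta2^{-i}/D_*).
\]
Since $|\varrho_0|\le\zeta/D_*$, these two recurrences give $\sup_i|\varrho_i|=o(1)$. This proves (c).

\emph{Step 4: the guard.} Up to the first firing of $\mathsf A_{q_h}$, the guard is affected only by its own kicks and by the errors. By (d), $s^k=\bar s^k+O(c\eta^4)$, and the guard coordinate of $y^k$ is $\bar s^{k+1}+O(c\eta^4)$.

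If $s$ and $x$ have been swapped at all previous steps, then $x$ solves \eqref{guard} with $s$ in place of $\bar s$, up to $O(\zeta)$. Since $\rho-\frac12-\nu_\dagger\ge3c/8$, Lemma \ref{resp}(iii) gives $x^k=x_\circ^k+O(c\eta^4)$. Thus the last coordinates of both $v^k$ and $y^k$ are $-\eta^4(1+O(c))$. By \eqref{sbar}, $s$ and $x$ are swapped again. Their gap in $y^k$ is at least $\eta^4$, and $|s^k-x^k|\le9\eta^4$. This proves (d) up to halting, and (iii) if the program never halts.

Suppose now that $\mathsf A_{q_h}$ first fires at time $j>H$. It then fires once in every period. For $k>j$, let $j_k$ be its last firing time before $k$. By \eqref{kick} and Lemma \ref{resp}(i)--(ii), these firings contribute to $\xi_{\mathsf G}^k$ a positive amount
\[
\Sigma_k\asymp c\varpi\Gamma(k,j_k)\ge c\varpi\eta^3/C .
\]
This dominates $\eta^4$. So the guard coordinate of $y^k$ is at least $\Sigma_k/2$, while $|s^k|\le C\Sigma_k$.

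The firing has not yet affected $s^{j+1}$, because $\Gamma_\nu(j+1,j)=1/\rho$ for every $\nu$. Hence a possible last swap at step $j+1$ satisfies (d), and $x^{j+1},x^{j+2}=-\eta^4(1+O(c))$. Put $r_k=\rho x^{k+1}/x^k$, and let $k\ge j+2$. As long as $x^k\le-\eta^4/2$ and $r_{k-1}\ge0.8$, the last coordinate of $y^k$ is at most $0.8x^k$. There is then no swap, and \eqref{ratio} with the error term gives
\[
r_k-1\ge c/4-0.7\,(1-r_{k-1})_+ .
\]
The additional nonpositive error allowed in Definition \ref{adm} only increases $r_k$. Thus $(1-r_k)_+=O(c\,0.7^{k-j})$. Both conditions therefore persist, and $r_k\ge1+c/8$ after $O(1)$ steps. This proves (iii) and completes the induction.

\emph{Step 5: gaps.} Gaps between consecutive groups lie in $[1,20]$ in both $v^k$ and $y^k$. Steps 1--3 bound the gaps within pairs. The ratio of the two gaps between $s$ and $x$ is at most $9$ before halting. Afterwards it is at most $(C\Sigma_k+|x^k|)/(\Sigma_k/2+0.8|x^k|)$. This proves (i) and (ii).
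\end{proof}

\section{Convergence Analysis of the Matrix Iteration}\label{conv}
\subsection{Generating the Periodic Input}
We add a slowly decaying mode of amplitude $t_k$. Through the quadratic term of $\psi$, it forces further modes with strength $t_k^2$. The restarts give these modes enough different periodic profiles to synthesize $\bm b^k$. Since the slow mode has no linear coupling to the network, the computation does not change its rate of decay.

Let $G_\nu(k,j)$ solve $h^{k+1}=(\frac12+c)h^k+\nu\hat h^k$ with $h^{j-1}=0$ and $h^j=1$. It is a polynomial in $\nu$ of degree $k-j$. For a parameter $\nu_\circ$, put
\[
t_k=G_{\nu_\circ}(k,0),\qquad\rho=t_T^{2/T},\qquad\Phi^k=t_k^2/\rho^k .
\]
The sequence $\Phi$ is $T$-periodic. For $\nu\in[\nu_0,\nu_1]$, let $h_\nu$ be the periodic solution of \eqref{scalar} with $c_k=c$ and $\kappa=\Phi$. Under \eqref{rho}, it exists and is unique by Lemma \ref{resp}(i)--(ii).

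\begin{lemma}\label{clock}
For large $T$, there is a rational $\nu_\circ\in(\nu_1,\frac12-c)$ such that \eqref{rho} holds and the sequences $\tilde h_\nu$, $\nu\in[\nu_0,\nu_1]$, span all $T$-periodic sequences.
\end{lemma}
\begin{proof}
By \eqref{growth}, $\rho=z_{\nu_\circ}^2e^{O(1/T)}$. So \eqref{rho} holds on an interval of values $\nu_\circ$. We show that the spanning property fails for only finitely many of them.

On complex $T$-periodic sequences, define $(L_1h)^k=\rho h^{k+1}-(\frac12+c)h^k$ and $L_2h=\tilde h$. Since $\alpha_0=0$, the operator $L_2$ is triangular and invertible. We have $\tilde h_\nu=(L_1L_2^{-1}-\nu)^{-1}\Phi$. Hence the span in question is the cyclic subspace of $L_1L_2^{-1}$ generated by $\Phi$.

Suppose this subspace is proper. Its annihilator then contains a left eigenvector, with some eigenvalue $\nu\in\mathbb C$. The kernel of $L_1-\nu L_2$ is one-dimensional, because a solution is determined by $h^0$. So $\Phi$ lies in the range of $L_1-\nu L_2$. Thus both the homogeneous and the forced recursion have nonzero periodic solutions. Subtracting a multiple of the first from the second, we may take $h^0=h^T=0$ in the forced one. These two facts read
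\begin{equation}\label{polys}
G_\nu(T,0)-t_T^2=0,\qquad\sum_{k=0}^{T-1}G_\nu(T,k+1)\,t_k^2=0 .
\end{equation}
Both left sides are polynomials in $(\nu,\nu_\circ)$ whose leading coefficients in $\nu$ are nonzero constants. It suffices to show that their resultant in $\nu$ is not identically zero.

Put $a=1+\alpha$, substitute $\nu=w\nu_\circ^2$, and let $\nu_\circ\to\infty$. The leading terms of $G_\nu(k,0)$ for $1\le k\le T$ and of $G_\nu(T,k+1)$ for $0\le k<T$ are $a^{k-1}\nu^k$ and $(a\nu)^{T-k-1}$. After normalization, \eqref{polys} therefore tends to
\[
w^T=a^{T-1},\qquad(aw)^{T-1}\Big(1+a^{-2}\sum_{k=1}^{T-1}(a/w)^k\Big)=0 .
\]
At a common root, $z=a/w$ would satisfy $z^T=a$ and $a^2-1+(a-1)/(z-1)=0$. Since $a>1$, the second equation gives $z=a/(a+1)\in(0,1)$, which contradicts the first. So the resultant is nonzero for large $\nu_\circ$.
\end{proof}

Fix this $\nu_\circ$ and the resulting $\rho$. Let $N'$, $\bm b^k$, $v_m$ and $\zeta$ be as in Section \ref{sim}. Choose rational $\nu^{(1)},\dots,\nu^{(T)}\in[\nu_0,\nu_1]$ such that the sequences $\tilde h_l$, where $h_l=h_{\nu^{(l)}}$, form a basis. Then
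\[
\bm b^k=\textstyle\sum_{l=1}^T\tilde h_l^k\,\bm b_l\qquad\text{for some }\bm b_l\in\mathcal V .
\]

We place $T+1$ \emph{clock coordinates} before those of the network, so that $n=T+1+n'$. Let $\bm g_0$ be the unit vector on the clock coordinates proportional to $(T+1,\dots,1)$. Since $\bm g_0\circ\bm g_0$ is not parallel to $\bm g_0$, we can extend $\bm g_0$ to an algebraic orthonormal basis $\bm g_0,\dots,\bm g_T$ of these coordinates such that
\[
\pi_l:=-\tfrac{c(2-p)}2\langle\bm g_l,\bm g_0\circ\bm g_0\rangle\ne0\qquad(1\le l\le T).
\]
For a small rational $\gamma>0$, define $f$ by \eqref{loss} with
\[
N=N'+\nu_\circ\bm g_0\bm g_0^\top+\sum_{l=1}^T\Big(\nu^{(l)}\bm g_l\bm g_l^\top+\frac\gamma{\pi_l}\big(\bm b_l\bm g_l^\top+\bm g_l\bm b_l^\top\big)\Big).
\]
The vector $\bm a_x$ has eigenvalue $\nu_\dagger$. For small $\gamma$, all other eigenvalues lie in $(0.4,\frac12-c)$. All coefficients are algebraic, and none depends on $m$.

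For the input $m$, let $\delta=\delta_*4^{-m}$, where the rational $\delta_*>0$ is chosen last. Put
\[
\delta_k=\delta\rho^k,\qquad\bar t_k=\sqrt{\delta/\gamma}\;t_k,\qquad
u_m=\bar t_0\bm g_0+\frac\delta\gamma\sum_{l=1}^T\pi_lh_l^0\bm g_l+\delta v_m .
\]
We consider runs satisfying Assumption \ref{eps} and
\begin{equation}\label{start}
\|X^0-I-\diag(u_m)\|\le\delta^2,\qquad\max_i\epsilon_i^0\le\delta^2 .
\end{equation}
Below, $C_S$ may depend on everything chosen before $\gamma$, and the constants in $O_*(\cdot)$ may also depend on $\gamma$. Neither depends on $m$, $k$ or $\delta$.

\subsection{Local Properties}
Let $k_1\in\mathbb N\cup\{\infty\}$ be the first index with $X^{k_1}_{nn}\le1/2$. Define $v^k$ by requiring the network coordinates of $u^k$ to equal $\delta_kv^k$.

\begin{proposition}\label{shadow}
If $\gamma$ and then $\delta_*$ are small enough, the following hold for all $k\le k_1$.
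\begin{itemize}
\item[(i)] $X^k$ is invertible, and $v^0,\dots,v^k$ is $\zeta$-admissible for $m$.
\item[(ii)] $M_k:=\max\{\|E^k\|,\frac12\|E^{k-1}\|\}\le C_S\,\delta\,0.9^k\delta_k$.
\item[(iii)] $|\langle\bm g_0,u^k\rangle-\bar t_k|\le\delta^{1/4}\bar t_k$. For $l\ge1$, $\langle\bm g_l,u^k\rangle=\delta_k(\pi_lh_l^k/\gamma+\chi_l^k)$ with $|\chi_l^k|\le C_S\gamma$.
\end{itemize}
\end{proposition}
\begin{proof}
The claims hold at $k=0$ by \eqref{start}. Assume that they hold up to some $k<k_1$. Then $\max_i\epsilon_i^k\le\delta^2\mu^k\le\delta\delta_k\bar\rho^{\,k}$, since $\mu/\rho\le\bar\rho$.

\emph{The input.} In \eqref{W}, the clock contributes to the network coordinates $\delta_k$ times
\[
\sum_l\frac\gamma{\pi_l}\Big(\frac{\pi_l}\gamma\tilde h_l^k+\tilde\chi_l^k\Big)\bm b_l=\bm b^k+\bm e_1^k .
\]
Here $\bm e_1^k\in\mathcal V$ and $\|\bm e_1^k\|\le C_S\gamma^2\le\zeta$. So Proposition \ref{simulation} applies to $v^k$ and $y^k$.

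\emph{The gaps.} Since $\bar t_k^2=\delta_k\Phi^k/\gamma$, we have $\delta_k=O_*(\delta^{1/2}\bar t_k)$. By (iii), the clock part of $u^k$ is $\bar t_k(\bm g_0+O_*(\delta^{1/4}))$. The clock part of $\frac12u^k+N\hat u^k$ has the same form, multiplied by a scalar in $[0.79,1.6]$. Hence the clock coordinates keep their order and stay above the network. Proposition \ref{simulation}(ii) therefore extends to all $n$ coordinates, and all gaps on the diagonal of $W^k$ are at least $\zeta\delta_k$.

\emph{One thresholding step.} All diagonal entries of $W^k$ lie in $[1/4,2]$. Only the last entry needs comment. Put $d^k=X^{k-1}_{nn}-X^k_{nn}$. By \eqref{W},
\begin{equation}\label{Wnn}
W^k_{nn}=X^k_{nn}+\tfrac c2(1-X^k_{nn})+\tau p-\alpha_k\nu_\dagger d^k .
\end{equation}
Until the time $k_0$ of Proposition \ref{simulation}(iii), we have $d^k=O(\delta)$. After that time, $d^k\ge0$ and the last coordinate keeps its own weight. The updates at the previous steps, given by \eqref{update} below, yield $d^{j+1}\le\frac12(d^j)_++2^{1-p}\tau p$. Hence
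\begin{equation}\label{speed}
d^k\le2^{2-p}\tau p\le0.04,
\end{equation}
and $W^k_{nn}\in[1/4,2]$.

By Weyl's inequality, the singular values of $X^k$ are within $\|E^k\|$ of its sorted diagonal entries. In particular they exceed $0.49$. Thus $\tau w_n^k\le1/8$, and
\[
\tau(w^k_{i+1}-w^k_i)\le5c\big(\Delta_i(u^k)+2\|E^k\|+\max_j\epsilon_j^k\big).
\]
The last two terms are negligible compared with $\zeta\delta_k$. Lemma \ref{svt} therefore applies. We may take $R=O(c)$ outside opening times, $R\le C'/\eta$ when a logic layer opens, and $R\le C'$ when the registers open. We conclude that $X^{k+1}$ is invertible and that
\begin{equation}\label{update}
u^{k+1}=\tfrac12u^k+N\hat u^k+c\,\psi(\Pi_ku^k)+O_*(\delta\delta_k\bar\rho^{\,k}).
\end{equation}
This also extends \eqref{speed} to $k+1$.

(i) On a bounded network coordinate, replacing $\psi(\delta_kv_i)$ by $\delta_kv_i$ costs $O_*(\delta_k^2)$. If $x^k<-1$, the last coordinate is not swapped, and $\psi(h)\le h$ makes its additional error nonpositive. Apart from that error, $\|\bm e_2^k\|=O_*(\delta\bar\rho^{\,k})\le\zeta4^{-m}\bar\rho^{\,k}$.

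(ii) The off-diagonal part of $W^k$ has norm at most $\frac{13}{22}\|E^k\|+\frac1{22}\|E^{k-1}\|\le\frac{15}{22}M_k$. By Lemma \ref{svt}, $M_{k+1}\le0.7M_k$ outside opening times. At the four opening times of a period there is an additional factor. After enlarging $C'$, the total factor over a period is at most
\[
(C')^4\eta^{-3}\,0.7^T\le(C')^4(7/8)^T\le(0.9\rho)^T,
\]
because $C'$ does not depend on $S$ and $S$ is large. The factor over part of a period is at most $C_S$. Since $M_0\le\delta^2$, this proves (ii).

(iii) Project \eqref{update} onto $\bm g_l$, $l\ge1$. The quadratic term of $\psi$ contributes $\pi_l\bar t_k^2+O_*(\delta^{1/4}\delta_k)$. After division by $\delta_k$, its main term is $\pi_l\Phi^k/\gamma$, which is the forcing in the equation for $\pi_lh_l/\gamma$. Hence $\chi_l$ solves \eqref{scalar} with $\nu=\nu^{(l)}$, $c_k=c$ and forcing
\[
\gamma\pi_l^{-1}\langle\bm b_l,\tilde v^k\rangle+O_*(\delta^{1/4}).
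\]
Since $\bm b_l\perp\bm a_x$, Proposition \ref{simulation}(i) bounds this by $C_S\gamma$, with a constant independent of the induction hypothesis on $\chi_l$. Lemma \ref{resp}(i)--(ii) gives the bound on $\chi_l^{k+1}$.

Finally, $\langle\bm g_0,u^k\rangle-\bar t_k$ solves the recursion for $t_k$, with forcing $O_*(\bar t_k^2)$ and initial value at most $\delta^2$ in absolute value. The Lipschitz bound in \eqref{ratio} gives $G_{\nu_\circ}(k,j)\le Ct_k/t_j$. So at time $k+1$ this difference is $O_*(\bar t_{k+1}\sum_j\bar t_j)=O_*(\delta^{1/2}\bar t_{k+1})$. This completes the induction.
\end{proof}

\subsection{Loss of Rank}
\begin{lemma}\label{drop}
If $\delta_*$ is small enough and $k_1<\infty$, then $X^k$ is singular for all sufficiently large $k$.
\end{lemma}
\begin{proof}
By Lemma \ref{descent}, there is $\sigma_*>0$, independent of $m$ and of small $\delta$, such that $\tau p(2\sigma_*)^{p-1}\ge\sup_k\|W^k\|$. Take $\delta_*^2\le\sigma_*$. If $\sigma_n(X^k)<\sigma_*$ at some time, then $\tau w_n^k\ge\|W^k\|$. So $X^{k+1}$ is singular, and by induction all later iterates are singular.

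Let $L=\lceil2/c\rceil+1$. We claim that $\sigma_n(X^k)<\sigma_*$ for some $k\in[k_1,k_1+L]$ when $\delta$ is small. Otherwise there is a sequence of runs with $\delta\to0$ for which this fails. Pass to a subsequence along which $k_1$ is constant modulo $T$, and along which the iterates and SVD factors at times $k_1-1,\dots,k_1+L$ converge. The limit is a finite run of \eqref{alg} with $\bm\epsilon=0$ and invertible iterates.

By Proposition \ref{shadow} and \eqref{speed}, its first two iterates have the form $\diag(1,\dots,1,h^k)$. With $d^k=h^{k-1}-h^k$, we have at time $k_1$
\begin{equation}\label{inv}
0<h^k\le\tfrac12,\qquad0\le d^k\le\min\{1,\,2\tau p(h^k)^{p-1}\}.
\end{equation}
Suppose that this form and \eqref{inv} hold at time $k$. By \eqref{Wnn}, $-d^k/2<W^k_{nn}<1$. The other diagonal entries of $W^k$ equal $1+\tau p$, and their weights equal $p$. So the next iterate has the same form, for every choice of SVD.

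If $W^k_{nn}\le0$, then \eqref{inv} shows that this entry is thresholded to zero, contrary to invertibility. Therefore $h^{k+1}=W^k_{nn}-\tau p(h^k)^{p-1}>0$, and
\[
d^{k+1}=\alpha_k\nu_\dagger d^k+\tau p\big((h^k)^{p-1}-1\big)-\tfrac c2(1-h^k).
\]
By convexity, $\tau p(h^{p-1}-1)\ge c(1-h)$. Hence $c/4\le d^{k+1}\le2\tau p(h^k)^{p-1}$, and \eqref{inv} holds at time $k+1$. Thus $h^k$ decreases by at least $c/4$ at each of $L$ steps and stays in $(0,\frac12]$. This is impossible.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem \ref{main}]
We have $\nabla f(I)=-\lambda pI$, so $I$ is a critical point. The Hessian of the penalty at $I$ is multiplication by $-2\beta c$ on symmetric matrices and by $\lambda p$ on skew-symmetric matrices. Hence $\nabla^2F(I)$ is positive definite on matrices with zero diagonal. On diagonal matrices it equals $2\beta((\frac12-c)I-N)$. This matrix has the eigenvalue $-\beta c$ along $\bm a_x$, and all its other eigenvalues are positive.

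The vector $u_m$ is computable from $m$ and finitely many fixed algebraic numbers. Let $\mathcal B_m$ have radius $\delta^2/2$ and a rational center within $\delta^2/2$ of $I+\diag(u_m)$. Every run in the theorem then satisfies \eqref{start}.

(i) Suppose that $\mathcal M$ does not halt on $m$. Propositions \ref{simulation} and \ref{shadow} give $|u_n^k|\le\delta_k$ for $k\le k_1$, so $k_1=\infty$. All iterates are invertible, and $\|X^k-I\|=O_*(\delta^{1/2}\rho^{k/2})$.

(ii) Suppose that $\mathcal M$ halts after $H$ steps. The same propositions give $k_1>k_0>H$, and the iterates are invertible up to time $k_1$. For $k_0\le k<k_1$, we have $u_n^{k+1}\le(1+c/8)u_n^k<0$. So $k_1$ is finite, and Lemma \ref{drop} applies.

Multiplying by $\bar\sigma$ returns to the original units.
\end{proof}

\section{Conclusion}
We have shown that finite rank identification for the extrapolated IRNN method cannot be made effective. On one least-squares problem, the iterates can converge linearly toward a full-rank critical point for an uncomputably long time and then lose rank. Whether they ever do so is undecidable, and the outcome is the same throughout a ball of starting points. A certified switch to a fixed-rank solver therefore requires additional hypotheses or a change to the algorithm.

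The construction uses exact arithmetic, a large fixed dimension, a saddle point with repeated singular values, and periodic restarts. It makes no claim about generic data. It remains open whether the same phenomenon occurs with a constant extrapolation parameter, or for the matrix completion loss.

\end{document}
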